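# Sharp Gains of K-Level SLOPE over the LASSO for Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** SLOPE with two penalty levels can have much smaller mean squared error (MSE) than the optimally tuned LASSO when the signal is dense. We determine how much of this advantage remains when only a small fraction $\epsilon$ of the coefficients is non-zero. Under Gaussian design, the largest relative gain of $K$-level SLOPE over all $\epsilon$-sparse priors is $(\kappa\theta_K/4+o(1))/\log^2(1/\epsilon)$, at every sampling ratio and every positive noise level. Here $\kappa\approx0.405$ and $\theta_K$ obeys an explicit recursion, with $\theta_2\approx0.648$, $\theta_3\approx0.820$, and $\theta_\infty=1$ for general SLOPE. For constant-or-nothing priors we find four phases as the signal strength varies. In the strongest phase, two levels capture the whole gain of general SLOPE. In the weakest they capture a vanishing share, and a positive share requires at least of order $\sqrt{\log(1/\epsilon)}$ levels.

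## 1. Introduction

Consider the linear model $\mathbf y=\mathbf X\boldsymbol\beta+\mathbf w$, with design $\mathbf X\in\mathbb R^{n\times p}$, signal $\boldsymbol\beta$ and noise $\mathbf w$. Given $\lambda_1\ge\dots\ge\lambda_p\ge0$, SLOPE [1] estimates the signal by

$$\widehat{\boldsymbol\beta}\in\arg\min_{\mathbf b}\ \tfrac12\|\mathbf y-\mathbf X\mathbf b\|^2+\sum_{i=1}^p\lambda_i|b|_{(i)},\qquad |b|_{(1)}\ge\dots\ge|b|_{(p)}.$$

The estimator is called *$K$-level* if the weights take at most $K$ values [4, 15]. The case $K=1$ is the LASSO, and we write $K=\infty$ for general SLOPE.

Bu, Klusowski, Rush and Wu [4] advocate 2-level SLOPE on the grounds that it keeps most of the advantage of general SLOPE over the LASSO. They report large reductions in MSE for signals with many non-zero entries. Since SLOPE was designed for sparse signals, their work raises the following question.

> When the signal is sparse, how much can $K$ levels gain over one, and what share of the gain of general SLOPE is that?

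To our knowledge, not even the order of this gain was known. Bu et al. [3, Theorem 3] show that two levels strictly improve on the LASSO for bounded priors, without quantifying the improvement. Hu and Lu [11] reduce optimal tuning for a given prior to a convex program, and observe numerically that the LASSO is nearly optimal for sparse signals. Wang, Weng and Maleki [14] prove that the LASSO is the best SLOPE in the low-noise limit when the signal has no ties. Sparse minimax theory [10, 13] compares worst-case risks, which does not bound the gain on an individual prior. Celentano and Montanari [5] compare the best convex penalty with the Bayes rule.

### 1.1. Measuring the gain

Let $\mathrm{MSE}_K(\Pi)$ be the infimum of the limiting MSE over $K$-level penalties when the signal has prior $\Pi$. We study

$$\mathrm{Gain}_K(\Pi)=1-\frac{\mathrm{MSE}_K(\Pi)}{\mathrm{MSE}_1(\Pi)},\qquad \mathrm{Share}_K(\Pi)=\frac{\mathrm{Gain}_K(\Pi)}{\mathrm{Gain}_\infty(\Pi)},$$

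as $\epsilon=\mathbb P(\Pi\ne0)\to0$. Throughout,

$$L=\sqrt{2\log(1/\epsilon)},$$

and $\phi,\Phi,\bar\Phi$ are the density, distribution function and upper tail of a standard normal $Z$.

### 1.2. Contributions and organization

1. For every $K$, we find the largest gain over all $\epsilon$-sparse priors, with its exact constant (Theorem 4.3). It is about $0.066/\log^2(1/\epsilon)$ for two levels and $0.101/\log^2(1/\epsilon)$ for general SLOPE.
2. For the constant-or-nothing priors of [4, Section 6.2], we obtain the phase diagram in Table 1 (Theorem 5.1).

| Strength $r$ | $\mathrm{Gain}_\infty$, up to a factor $\epsilon^{o(1)}$ | $\mathrm{Share}_K$ for fixed $2\le K<\infty$ |
|---|---|---|
| $0<r\le 1/3$ | $\epsilon^{1-2r}$ | tends to $0$ |
| $1/3<r<1$ | $\epsilon^{(1-r)^2/(4r)}$ | bounded away from $0$ |
| $1\le r<3/2+\sqrt2$ | $\epsilon^{2(\sqrt r-1)^2}$ | tends to $\theta_K(1/\sqrt r)\in(0,1)$ |
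| $r>3/2+\sqrt2$ | $\epsilon$ | tends to $1$ |

*Table 1. The non-zero coefficients equal $\sigma\sqrt r\,L$, where $\sigma^2$ is the noise variance. The function $\theta_K$ is given by (8).*

One might expect the largest gain to come from pooling strong tied coefficients. That mechanism dominates only in the last phase, where the gain is of order $\epsilon/\log(1/\epsilon)$. The largest gain comes from assigning small shared magnitudes to coordinates that the LASSO just fails to select.

Section 2 reduces the question to a scalar problem, and Section 3 decomposes the scalar gain. Section 4 treats all priors, and Section 5 treats constant-or-nothing priors.

## 2. Approximate message passing regime

We use the assumptions of [4], with independent ingredients and positive noise.

- (A1) $\mathbf X$ has i.i.d. $N(0,1/n)$ entries.
- (A2) $\boldsymbol\beta$ has i.i.d. entries with law $\Pi$, where $\mathbb P(\Pi\neq0)=\epsilon\in(0,1)$ and $\mathbb E[\Pi^2\log_+|\Pi|]<\infty$.
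- (A3) $\mathbf w$ has i.i.d. entries with second moment $\sigma^2\in(0,\infty)$.
- (A4) The weights are the order statistics of i.i.d. copies of $\Lambda\ge0$, with $0<\mathbb E\Lambda^2<\infty$.
- (A5) $n/p\to\delta\in(0,\infty)$.

The limit $p\to\infty$ is taken first. All asymptotic notation then refers to $\epsilon\to0$, with $\delta$ and $\sigma$ fixed. Constants $c,C$ do not depend on $K$ or on the prior, except through the parameter $r$ in Section 5.

Write $R(\eta;\pi)=\mathbb E(\eta(\pi+Z)-\pi)^2$. Let $\mathcal M_\infty$ be the class of odd, non-decreasing, 1-Lipschitz functions. We use two published facts.

**(F1)** [11, Propositions 1 and 2] For an input $Y=\pi+Z$ and a penalty law $\mathrm A$, the SLOPE proximal operator has an odd *limiting scalar function* $\eta$. On $[0,\infty)$ it is the positive part of the isotonic regression of $y-F_{\mathrm A}^{-1}(F_{|Y|}(y))$ under the law of $|Y|$. As $\mathrm A$ varies, $\eta$ ranges over exactly $\mathcal M_\infty$.

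**(F2)** [11, Theorem 1; see also 2] Given $(\Pi,\Lambda)$, there is a unique pair $(\tau,\mathrm A)$ such that, with $\pi=\Pi/\tau$,

$$\tau^2=\sigma^2+\tau^2R(\eta;\pi)/\delta,\qquad \Lambda=\mathrm A\tau\big(1-\mathbb E\eta'(Y)/\delta\big).$$

Moreover, $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2/p\to\delta(\tau^2-\sigma^2)$ in probability.

For finite $K$, let $\mathcal M_K$ consist of those $\eta\in\mathcal M_\infty$ that have slope one on at most $K$ intervals of $[0,\infty)$, the last of them unbounded, and slope zero elsewhere. We call these intervals *ramps*. Thus $\mathcal M_1$ consists of the soft thresholds $\zeta_\alpha(y)=\operatorname{sign}(y)(|y|-\alpha)_+$. Define

$$R_K(\pi)=\inf_{\eta\in\mathcal M_K}R(\eta;\pi),\qquad \Delta_K=R_1-R_K,\qquad \Gamma_K=\Delta_K/R_1.$$

The next two lemmas are proved in the Appendix. The case $K=2$ of the first is [4, Theorem 4.1 and Lemma 4.2].

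**Lemma 2.1.** *For every $\pi$, the limiting scalar functions of $K$-level penalties are exactly the elements of $\mathcal M_K$.*

**Lemma 2.2.** *For small $\epsilon$, uniformly in $\Pi$ and $K$, there is $\tau_1=\sigma(1+O(\epsilon L^2))$ such that*

$$\inf_{\sigma\le\tau\le\tau_1}\Gamma_K(\Pi/\tau)\le\mathrm{Gain}_K(\Pi)\le(1+O(\epsilon L^2))\sup_{\sigma\le\tau\le\tau_1}\Gamma_K(\Pi/\tau).$$

We also need the classical formula for the risk of soft thresholding at a point $t\ge0$ (see [8]):

$$R(\zeta_\alpha;t)=2\psi(\alpha)+\int_0^t2s\,\mathbb P(|s+Z|\le\alpha)\,ds\le1+\alpha^2,\qquad \psi(\alpha)=\int_0^\infty u^2\phi(\alpha+u)\,du. \tag{1}$$

As $\alpha\to\infty$, $\psi(\alpha)\sim2\phi(\alpha)/\alpha^3$. Taking $\alpha=L$ gives $R_1=O(\epsilon L^2)$ for all $\epsilon$-sparse priors.

## 3. Explicit decomposition of the gain

Fix an $\epsilon$-sparse $\pi$ and put $T=|\pi|$. For $y\ge0$ let

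$$f(y)=\mathbb E[\phi(y-T)+\phi(y+T)],\qquad S(y)=\int_y^\infty f,$$

$$v(y)=\mathbb E[T\{\phi(y-T)-\phi(y+T)\}],\qquad g=v/f.$$

For odd $\eta$ we have $R(\eta;\pi)=\mathbb ET^2-\int_0^\infty(2v\eta-f\eta^2)$. The function $f/\phi=2\mathbb E[e^{-T^2/2}\cosh(Ty)]$ is log-convex with logarithmic derivative $g$. Hence $g$ is non-decreasing, and it is positive for $y>0$.

### 3.1. The optimal LASSO threshold

For a threshold $\alpha$, write

$$\nu(x)=\phi(\alpha+x)-\alpha\bar\Phi(\alpha+x)=\int_x^\infty u\,\phi(\alpha+u)\,du,\qquad m=\nu(0).$$

Then $m\le\bar\Phi(\alpha)/\alpha\le\phi(\alpha)/\alpha^2$, and $m\sim\phi(\alpha)/\alpha^2$ as $\alpha\to\infty$. For $\alpha\ge1$, $x\in\mathbb R$ and $h\ge0$,

$$-\alpha\le\nu(x)\le me^{-x^2/2},\qquad m-\nu(h)\ge cm\min(\alpha^2h^2,1),\qquad \int_0^\infty\nu=\psi(\alpha). \tag{2}$$

For the upper bound, note that $\nu(x)\le\nu(|x|)$. Substitute $u^2=x^2+s^2$ in the integral and use $(\alpha+u)^2\ge(\alpha+s)^2+x^2$. The second inequality follows from $\phi(\alpha+u)\ge c\phi(\alpha)$ for $0\le u\le1/\alpha$.

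**Lemma 3.1.** *The infimum $R_1$ is attained at some $\alpha\in(0,\infty)$. With $G=g(\alpha)$, and uniformly in the prior,*

$$f(\alpha)=\alpha S(\alpha),\qquad G\le1/\alpha,\qquad R_1\ge2(1-\epsilon)\alpha m,\qquad \alpha\ge(1-o(1))L.$$

*Furthermore, $2(1-\epsilon)\phi\le f\le2e\phi$ on $[0,\alpha]$.*

*Proof.* Stein's formula gives $R(\zeta_y;\pi)=1+\mathbb E\min(Y^2,y^2)-2\mathbb P(|Y|\le y)$. Its derivative in $y$ is $2(yS(y)-f(y))$, which is negative at zero.

Let $\chi=\phi/\bar\Phi$. Since $1-\chi(x)(\chi(x)-x)$ is the variance of a truncated normal, $\chi(x)(\chi(x)-x)\le1$. Put $x=y-g(y)$. Monotonicity of $g$ gives $f(y+u)\ge f(y)e^{-xu-u^2/2}$, so $f(y)/S(y)\le\chi(x)$. Thus $f(y)\ge yS(y)$ implies $y\le\chi(x)$, and then $yg(y)=y(y-x)\le1$.

Because $yg(y)\to\infty$, the risk is eventually increasing. So a minimizer $\alpha$ exists, and it satisfies $f(\alpha)=\alpha S(\alpha)$ and $\alpha G\le1$. Integrating $g\le1/\alpha$ gives $f\le2e\phi$ on $[0,\alpha]$. The atom at zero gives $f\ge2(1-\epsilon)\phi$ everywhere.

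Using $v=yf+f'$ and integrating by parts, Stein's formula at $\alpha$ becomes $R_1=S(\alpha)+\int_0^\alpha yv$. Therefore $R_1\ge2(1-\epsilon)\bar\Phi(\alpha)\ge2(1-\epsilon)\alpha m$. Finally,

$$0=f(\alpha)-\alpha S(\alpha)=\mathbb E[\nu(-T)+\nu(T)]\ge2(1-\epsilon)m-\epsilon\alpha, \tag{3}$$

which forces $\alpha\ge(1-o(1))L$. ∎

From now on $\alpha$ denotes this threshold, and $\zeta=\zeta_\alpha$. For $h\ge0$ put

$$H(h)=f(\alpha+h)-\alpha S(\alpha+h)=\mathbb E[\nu(h-T)+\nu(h+T)].$$

The next lemma uses the integration by parts familiar from score matching under a monotonicity constraint [9].

**Lemma 3.2.** *For $\eta\in\mathcal M_\infty$, let $D(h)=h-\eta(\alpha+h)$. Then $R_1-R(\eta;\pi)=\Delta^{\rm in}(\eta)+\Delta^{\rm out}(\eta)$, where*

$$\Delta^{\rm in}(\eta)=\int_0^\alpha(2v\eta-f\eta^2)\le J:=\int_0^\alpha v^2/f, \tag{4}$$

$$\Delta^{\rm out}(\eta)=2\int_0^\infty HD'-\int_0^\infty D(h)^2f(\alpha+h)\,dh\le2\int_0^\infty H_+. \tag{5}$$

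*If $\eta=\max(\zeta,b)$ on $[\alpha,\infty)$ for a constant $b\in[0,G]$, then $\Delta^{\rm out}(\eta)\ge0$.*

*Proof.* The range $y=\alpha+h$ contributes

$$\int\{(\zeta-g)^2-(\eta-g)^2\}f=\int\{2(h-g)D-D^2\}f.$$

Integrate by parts, using $H'=(g-h)f$, $H(0)=0$ and $hH(h)\to0$. The inequality in (5) holds because $0\le D'\le1$. For the last claim, $\zeta\le\eta\le g$ at every $y\ge\alpha$ where $\eta\ne\zeta$. ∎

### 3.2. A quantization problem

Given $\eta\in\mathcal M_K$, replace it on each ramp by its value at the left end of that ramp. The result $\tilde\eta\le\eta$ is a non-decreasing step function with at most $K-1$ non-zero values.

Suppose $0\le\bar v\le\bar G\bar f$ on $[0,\alpha]$, where $\bar f>0$ and $\bar G$ is a constant. Then

$$\int_0^\alpha(2\bar v\eta-\bar f\eta^2)\le\int_0^\alpha(2\bar v\tilde\eta-\bar f\tilde\eta^2)+2K\bar G\sup_{[0,\alpha]}\bar v^2/\bar f. \tag{6}$$

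Indeed, with $z=\eta-\tilde\eta$, the first integrand exceeds the second by at most $2\bar vz-\bar fz^2\le\bar v^2/\bar f$. The excess is positive only where $0<z<2\bar G$, a set of length at most $2\bar G$ on each ramp.

For $0<a<2$ define

$$Q_a(k)=(2-a)\int_0^\infty\big(2e^{-x}k(x)-k(x)^2\big)e^{ax}\,dx. \tag{7}$$

Let $\theta_K(a)$ be the supremum of $Q_a$ over non-increasing, compactly supported step functions $k\ge0$ with at most $K-1$ non-zero values. Set $\theta_\infty(a)=Q_a(e^{-x})=1$.

The best value of $k$ on an interval is a weighted mean of $e^{-x}$. Splitting off the first interval gives $\theta_1(a)=0$ and

$$\theta_{K+1}(a)=\sup_{M>0}\left\{(2-a)\frac{\big(\int_0^Me^{(a-1)x}dx\big)^2}{\int_0^Me^{ax}dx}+e^{-(2-a)M}\theta_K(a)\right\}. \tag{8}$$

By induction, the expression in braces extends continuously to $(a,M)\in(0,2)\times[0,\infty]$, so $\theta_K$ is continuous. Strictness in Cauchy–Schwarz gives $0<\theta_K(a)<1$ for $2\le K<\infty$. Approximating $e^{-x}$ by step functions shows that $\theta_K(a)\uparrow1$.

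**Lemma 3.3.** *Let $W,F>0$ and $t>\alpha/2$. Put $\bar v(y)=W\phi(y-t)/\phi(\alpha-t)$ and $\bar f(y)=F\phi(y)/\phi(\alpha)$. For $\eta\in\mathcal M_K$,*

$$\int_0^\alpha(2\bar v\eta-\bar f\eta^2)\le\frac{W^2}{F(2t-\alpha)}\Big\{\theta_K(\alpha/t)+\frac{4KtW}{F}\Big\}.$$

*For $K=\infty$, the bound holds with the last term omitted.*

*Proof.* Put $a=\alpha/t$, $h=\alpha-y$, $x=th$ and $\eta=(W/F)k(x)$. The integrand becomes

$$(W^2/F)\,e^{-h^2/2}\,(2e^{-x}k-k^2)\,e^{ax}.$$

For $K=\infty$, maximize pointwise in $k$.

For finite $K$, use (6) with $\bar G=W/F$ and $\sup\bar v^2/\bar f=W^2/F$ to replace $\eta$ by $\tilde\eta$. The weight $e^{-h^2/2}\mathbf 1\{h\le\alpha\}$ is a probability mixture of indicators $\mathbf 1\{h\le h_0\}$. Multiplying an admissible step function by such an indicator leaves it admissible. Each term of the mixture is therefore bounded using $Q_a\le\theta_K(a)$. ∎

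### 3.3. Priors with one non-zero value

Suppose that $T=t\asymp L$ with probability $\epsilon$. Lemma 3.1 gives $\epsilon\phi(\alpha-t)\le2e\phi(\alpha)$. This inequality and (3) give, respectively,

$$\alpha\le\frac{t^2+L^2}{2t}+\frac2t,\qquad \frac{2\phi(\alpha)}{\alpha^2}\sim\epsilon\{\alpha\Phi(t-\alpha)-\phi(t-\alpha)\}. \tag{9}$$

The function $f/\phi-2(1-\epsilon)$ is increasing. At $\alpha$ it equals $v(\alpha)\coth(t\alpha)/(t\phi(\alpha))$, which is $o(1)$ by Lemma 3.1. Consequently,

$$f\sim2\phi\ \text{ uniformly on }[0,\alpha],\qquad v(y)\sim\epsilon t\phi(y-t)\ \text{ uniformly on }[1,\alpha]. \tag{10}$$

Also, $v(y)\le\epsilon t\phi(y-t)$ for all $y\ge0$.

**Lemma 3.4.** *Suppose in addition that $\alpha/t\to a\in(0,2)$ and $tG\to0$. Put*

$$V=\frac{\epsilon^2t^2\phi(t-\alpha)^2}{2\phi(\alpha)(2t-\alpha)}.$$

*For each fixed $K\le\infty$,*

$$(\theta_K(a)-o(1))V\le\Delta_K\le(\theta_K(a)+o(1))V+2\int_0^\infty H_+.$$

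*Proof.* For the upper bound, apply Lemmas 3.2 and 3.3 with $W=\epsilon t\phi(\alpha-t)$ and $F=2(1-\epsilon)\phi(\alpha)$. Here $W/F\sim G$.

For the lower bound, fix an admissible step function $k\le1$. On $[0,\alpha]$, take $\eta(y)=Gk(t(\alpha-y))$ with each jump replaced by a ramp. Beyond $\alpha$, take $\eta=\max(\zeta,\eta(\alpha))$. Then $\eta\in\mathcal M_K$ and $\Delta^{\rm out}(\eta)\ge0$.

The bounded ramps have total length at most $G=o(1/t)$. By (10), $g(\alpha-x/t)\sim Ge^{-x}$ and $f(\alpha-x/t)\sim f(\alpha)e^{ax}$ for bounded $x$. Hence $\Delta^{\rm in}(\eta)=(Q_a(k)+o(1))V$. Take the supremum over $k$. For $K=\infty$, use $\theta_K(a)\uparrow1$. ∎

## 4. Gain of K-level SLOPE for all priors

Define

$$\kappa=\max_u\frac{\phi(u)^2}{\Phi(u)}\approx0.4049,$$

attained at $u_*\approx-0.612$, and write $\theta_K=\theta_K(1)$. Recursion (8) becomes

$$\theta_1=0,\qquad\theta_{K+1}=\sup_{M>0}\Big\{\frac{M^2}{e^M-1}+e^{-M}\theta_K\Big\}.$$

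Numerically, $\theta_2\approx0.6476$, $\theta_3\approx0.8203$ and $\theta_4\approx0.8910$. No proof uses these numerical values.

The constants are classical in other settings. The number $2\kappa$ is the efficiency of the best three-class grouping of a normal variable [6]. The $\theta_K$ are efficiencies of optimally spaced quantiles for an exponential scale [12].

### 4.1. Main ingredients

The following bounds are uniform over all $\epsilon$-sparse priors, including priors spread over many scales. They are proved in Section 4.3.

**Lemma 4.1.** *For fixed $K\le\infty$, $\ \sup_{\eta\in\mathcal M_K}\Delta^{\rm in}(\eta)\le(\kappa\theta_K+o(1))R_1/L^4$.*

**Lemma 4.2.** $\int_0^\infty H_+=o(R_1/L^4)$.

### 4.2. Main result

**Theorem 4.3.** *Assume (A1)–(A5). For every $\delta>0$, $\sigma>0$ and $K\in\{1,2,\dots,\infty\}$,*

$$\lim_{\epsilon\to0}\ \log^2(1/\epsilon)\sup_{\Pi:\ \mathbb P(\Pi\ne0)=\epsilon}\mathrm{Gain}_K(\Pi)=\frac{\kappa\theta_K}{4}.$$

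*Moreover, if the non-zero value of $\Pi$ is $\sigma(L+u)$ for a fixed $u\in\mathbb R$, then*

$$L^4\,\mathrm{Gain}_K(\Pi)\to\theta_K\,\phi(u)^2/\Phi(u).$$

*In particular, $u=u_*$ is asymptotically extremal for every $K$.*

*Proof.* Lemmas 3.2, 4.1 and 4.2 give $\Gamma_K\le(\kappa\theta_K+o(1))/L^4$ uniformly. The upper bound follows from Lemma 2.2 and $L^4=4\log^2(1/\epsilon)$.

For the second statement, Lemma 2.2 reduces us to $t=L+u+o(1)$. Inequality (3) gives $\phi(\alpha)\le C\epsilon\alpha^3$, so $\alpha\ge L-o(1)$. The first part of (9) gives $\alpha\le L+o(1)$. Hence $t-\alpha\to u$, and (9) and (10) yield

$$2\phi(\alpha)\sim\epsilon L^3\Phi(u),\qquad G\asymp L^{-2},\qquad V\sim\frac{\epsilon\,\phi(u)^2}{L^2\Phi(u)}.$$

By (1), $R_1\sim\epsilon L^2$. Now apply Lemma 3.4 with $a=1$, together with Lemma 4.2. ∎

### 4.3. Remaining lemma proofs

Put $d=\alpha^{1/4}$, and call $T$ *strong* if $T\ge\alpha-d$. Let $\mathbb E_s$ denote expectation restricted to this event, and set

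$$\mu=\mathbb E_s1,\qquad P=\mathbb E_s\Phi(T-\alpha),\qquad W=\mathbb E_s[T\phi(T-\alpha)].$$

By (1), $R(\zeta;t)\ge(1-2\bar\Phi(d))\min(t,\alpha-d)^2$. Therefore

$$\mu\alpha^2+\mathbb E[T^2;T<\alpha-d]\le(1+o(1))R_1. \tag{11}$$

We have $\phi(u)\le(1+u_-)\Phi(u)$ and $u\phi(u)\le\Phi(u)$ for all $u$. So, uniformly in $t\ge\alpha-d-1$,

$$-\nu(-t)\sim\alpha\Phi(t-\alpha),\qquad t\phi(t-\alpha)\le Cd\alpha\,\Phi(t-\alpha). \tag{12}$$

*Proof of Lemma 4.1.* Write $v=v_1+v_2+v_3$, according to whether $T\le1$, $1<T<\alpha-d$, or $T$ is strong. Recall that

$$\phi(y-t)-\phi(y+t)=2\phi(y)e^{-t^2/2}\sinh(ty).$$

For $t\le1$ we have $\sinh(ty)\le t\sinh y$. By (11),

$$\int_0^\alpha v_1^2/f\le C\big(\mathbb E[T^2;T\le1]\big)^2\le C\epsilon R_1.$$

For $t\ge1$ and $y\le\alpha$ we have $\sinh(ty)\le e^{y-\alpha}\sinh(t\alpha)$. Lemma 3.1 gives $v(\alpha)\le C\phi(\alpha)$, so $v_2/f\le Ce^{y-\alpha}$ on $[0,\alpha]$. Hence

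$$\int_0^\alpha v_2^2/f\le C\,\mathbb E[Te^{T-\alpha};1<T<\alpha-d]\le Ce^{-d}R_1.$$

Use $2(v_1+v_2)\eta\le f\eta^2/L+L(v_1+v_2)^2/f$ and $d\ge cL^{1/4}$ to obtain

$$\Delta^{\rm in}(\eta)\le\int_0^\alpha\{2v_3\eta-(1-1/L)f\eta^2\}+o(R_1/L^4). \tag{13}$$

If $\mu=0$ we are done. Otherwise, note that $v_3(\alpha-h)\le We^{dh-h^2/2}$. The integral in (13) is thus at most the one in Lemma 3.3 with

$$t=\alpha-d,\qquad F=2(1-1/L)(1-\epsilon)\phi(\alpha).$$

It remains to bound $W$. The equality in (3) and $\nu\le m$ give $\mathbb E_s[-\nu(-T)]\le2m$. By (12),

$$P\le(2+o(1))\phi(\alpha)/\alpha^3,\qquad tW/F\le Cd/\alpha\to0.$$

The function $u\phi(u)/\sqrt{\Phi(u)}$ is bounded above, so $T\phi(T-\alpha)\le(\alpha\sqrt\kappa+C)\sqrt{\Phi(T-\alpha)}$. Cauchy–Schwarz gives $W^2\le(\kappa+o(1))\alpha^2\mu P$. By (11),

$$\frac{W^2}{F(\alpha-2d)}\le(\kappa+o(1))\frac{\mu}{\alpha^2}\le(\kappa+o(1))\frac{R_1}{\alpha^4}.$$

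The lemma follows from $\theta_K(\alpha/t)\to\theta_K$ and $\alpha\ge(1-o(1))L$. ∎

*Proof of Lemma 4.2.* Let $N(h)=\mathbb E_s[(-\nu(h-T))_+]$. Bounding the positive contributions of non-zero $T$ by (2) gives

$$H(h)\le2\nu(h)-N(h)+E(h),\qquad E\ge0,\quad\int_0^\infty E\le\sqrt{2\pi}\,\epsilon m, \tag{14}$$

where $E(h)=m\,\mathbb E[e^{-(h-T)^2/2}+e^{-(h+T)^2/2};T>0]$.

We show that $N$ nearly cancels $2\nu$ at zero and decays much more slowly. For $t<\alpha-d$,

$$\nu(-t)=m-\int_0^tu\phi(\alpha-u)\,du\ge-t^2\phi(d)/2.$$

The equality in (3) and the bound (11) then give $N(0)\ge2m-b$, where $b=2\epsilon m+\phi(d)R_1$.

For strong $t$ and $h\le1$, (12) gives

$$\nu(h-t)-\nu(-t)=\int_0^h(t-s)\phi(t-s-\alpha)\,ds\le Cdh\,(-\nu(-t)).$$

Thus $N(h)\ge(1-Cdh)N(0)$. Combining this with (2) and (14), for $h\le\alpha^{-1/2}$,

$$H(h)\le m\{Cdh-c\min(\alpha^2h^2,1)\}+b+E(h).$$

Since $d\alpha^{-1/2}\to0$, the term in braces is positive in this range only when $h\le Cd/\alpha^2$. Its positive part has integral at most $Cd^3/\alpha^4$.

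For larger $h$, drop $N$ from (14) and use

$$\int_{\alpha^{-1/2}}^\infty\nu\le\phi(\alpha)\int_{\alpha^{-1/2}}^\infty u^2e^{-\alpha u}du\le Cme^{-\sqrt\alpha/2}.$$

Lemma 3.1 gives $m\le CR_1/\alpha$. Altogether,

$$\int_0^\infty H_+\le CR_1\big(\alpha^{-17/4}+\epsilon+e^{-\sqrt\alpha/2}\big)=o(R_1/L^4).\qquad∎$$

## 5. Gain of K-level SLOPE under a constant-or-nothing prior

We now vary the signal strength on the scale used in sparse detection [7]. Let $r_*=(1+1/\sqrt2)^2=3/2+\sqrt2$.

**Theorem 5.1.** *Assume (A1)–(A5), and let the non-zero value of $\Pi$ be $\sigma\sqrt r\,L$ for a fixed $r>0$. In (b)–(d), $K\ge2$ is fixed.*

*(a) If $r\le1/3$, then $\mathrm{Gain}_\infty=\epsilon^{1-2r+o(1)}$ and $\mathrm{Share}_K\le CK/L$ for all finite $K$. Conversely, $\mathrm{Share}_K\to1$ if $K/L\to\infty$.*

*(b) If $1/3<r<1$, then $\mathrm{Gain}_\infty=\epsilon^{(1-r)^2/(4r)+o(1)}$ and $\liminf\mathrm{Share}_K>0$.*

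*(c) If $1\le r<r_*$, then $\mathrm{Gain}_\infty=\epsilon^{2(\sqrt r-1)^2+o(1)}$ and $\mathrm{Share}_K\to\theta_K(1/\sqrt r)$.*

*(d) If $r>r_*$, then $\mathrm{Gain}_\infty\sim\epsilon/L^2$ and $\mathrm{Share}_K\to1$.*

*Proof.* The case $r=1$ is Theorem 4.3 with $u=0$. Otherwise, by Lemma 2.2, it suffices to estimate $\Delta_K$ and $R_1$ for $t=\sqrt rL+o(1/L)$. Each equivalent and each order of magnitude below is unaffected by the $o(1/L)$ term. By (1), $R_1\asymp\epsilon L^2$.

**Preliminaries for $r<1$.** Lemma 3.1 and (9) give $\alpha-t\asymp L$. Mills' ratio, (9) and (10) then give

$$G\sim\frac{\alpha-t}{\alpha^2},\qquad t\alpha=\frac{t^2+L^2}{2}-2\log L+O(1). \tag{15}$$

In particular, $\alpha\sim(1+r)L/(2\sqrt r)$, and $R_1\sim\epsilon t^2$ by (1).

Put $B=\epsilon^2t^2e^{t^2}/2=\epsilon^{2-2r+o(1)}$. Since $\phi(y-t)^2/\phi(y)=e^{t^2}\phi(y-2t)$, (10) gives

$$v^2/f\le(1+o(1))B\phi(y-2t)\ \text{ on }[0,\alpha],\qquad J\sim B\Phi(\alpha-2t).$$

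By (2), (14) and (15),

$$\int_0^\infty H_+\le C\phi(\alpha)/\alpha^3\asymp G^2f(\alpha)/t\asymp B\phi(\alpha-2t)/t. \tag{16}$$

**Part (a).** By (15), $\alpha-2t$ tends to infinity if $r<1/3$, and to zero if $r=1/3$. So $J\asymp B$, and $\Delta^{\rm out}\le CB/t$.

Let $\eta\in\mathcal M_K$. By (6), replacing $\eta$ with $\tilde\eta$ loses at most $CKB/t$. The range $[0,3t/2]$ contributes at most $CB\Phi(-t/2)$ to $\Delta^{\rm in}(\tilde\eta)$. For an interval $I=[y,y+\ell]\subset[3t/2,\alpha]$,

$$\int_Iv\le\epsilon t\phi(y-t)\min(\ell,2/t),\qquad\int_If\ge c\phi(y)\min(\ell,2/t).$$

A constant value on $I$ therefore contributes at most $(\int_Iv)^2/\int_If\le CB/t$. Summing over the steps gives $\Delta_K\le CKB/t$.

Now let $K/L\to\infty$. By monotonicity in $K$, we may assume $K\le L^2$. Fix $M>1$, and place $K-1$ equally spaced points $y_j$ in

$$[\,2t-M,\ \min(2t+M,\alpha-1/M)\,].$$

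Let $\eta$ start a ramp at $y_j$ that rises to height $g(y_j)$. After the last such ramp, keep $\eta$ constant until it meets $\zeta$.

On this window $g\le Ce^{-t/M}$, so the ramps are negligible relative to the spacing. The spacing is $o(1/t)$, so $\eta\sim g$ on the window outside the ramps. Also $\eta\le g$ on $[0,\alpha]$, and $\Delta^{\rm out}(\eta)\ge0$. Letting $M\to\infty$ gives $\Delta_K\ge(1-o(1))J$. Hence $\Delta_K\sim\Delta_\infty\sim J$, which completes (a).

**Part (b).** Now $2t-\alpha\asymp L$, so $J$ has the order in (16). Hence

$$\Delta_\infty\le C\phi(\alpha)/\alpha^3=\epsilon^{(1+r)^2/(4r)+o(1)}.$$

For a matching 2-level rule, start a ramp at $\alpha-1/t$, rise to $g(\alpha-1/t)\sim G/e$, and stay constant until meeting $\zeta$. By (15), $tG\le1/4+o(1)$, so the ramp ends before $\alpha-1/(2t)$. Since $\eta\le g$ on $[0,\alpha]$ and $\Delta^{\rm out}(\eta)\ge0$,

$$\Delta_2\ge\int_0^\alpha f\eta^2\ge cG^2f(\alpha)/t\asymp\phi(\alpha)/\alpha^3.$$

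**Preliminaries for $r>1$.** By (9), $t-\alpha\asymp L$ and $2\phi(\alpha)\sim\epsilon\alpha^3$. This determines $\alpha\sim L$ up to $o(1/L)$. It also gives

$$2m\sim\epsilon\alpha,\quad\psi(\alpha)\sim\epsilon,\quad R_1\sim\epsilon L^2,\quad tG\to0,\quad V=\epsilon^{1+2(\sqrt r-1)^2+o(1)}.$$

We bound $H(h)=2(1-\epsilon)\nu(h)+\epsilon\nu(h-t)+\epsilon\nu(h+t)$ on four ranges.

- For $h\le1/t$, subtracting $H(0)=0$ gives $H(h)\le\phi(\alpha)(CGh-ch^2)$. The positive part has integral $O(G^3\phi(\alpha))=o(V)$.
- For $1/t\le h\le(t-\alpha)/2$, we have $\nu(h)\le(1-c)m$ and $\epsilon\nu(h-t)\sim-2m$. So $H<0$.
- For $(t-\alpha)/2\le h\le t-\alpha$, we have $\nu(h)=o(m)$ and $\epsilon\nu(h-t)\le-(1-o(1))m$. Again $H<0$.
- For $h\ge t-\alpha$, we have $H(h)\le\epsilon\nu(h-t)+3\nu(h)$, and $\int_{t-\alpha}^\infty\nu\le\epsilon^{r+o(1)}$.

Together with (2), these bounds give

$$\int_0^\infty H_+\le o(V)+\epsilon^{2+o(1)}+\epsilon^{r+o(1)}. \tag{17}$$

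**Part (c).** For $1<r<r_*$ we have $1+2(\sqrt r-1)^2<\min(2,r)$. The right side of (17) is thus $o(V)$, and Lemma 3.4 gives $\Delta_K\sim\theta_K(1/\sqrt r)V$.

**Part (d).** Now $J=O(V)=o(\epsilon^2)$ and $r>2$. For the lower bound, take the 2-level rule that follows $\zeta$ up to height $t$, is flat for one unit, and then has slope one again. Where it differs from $\zeta$, we have $g\le t\le\eta\le\zeta$. Therefore

$$\Delta_2\ge\int(\zeta-\eta)^2f\ge\epsilon\int_0^1u^2\phi(\alpha+u)\,du\sim\epsilon^2.$$

For the upper bound, take any $\eta\in\mathcal M_\infty$ with $R(\eta;\pi)\le R_1$. By (4), (5) and (17), $\int D^2f\le\epsilon^{2+o(1)}$. Since $D(0)=-\eta(\alpha)$ and $D'\le1$, this integral is at least $c\phi(\alpha)\min(\eta(\alpha),1/\alpha)^3$. Hence $\eta(\alpha)=o(1/\alpha)$.

On $[t-\alpha,\infty)$ put $\tilde D=D_+-D_+(t-\alpha)$. Then $0\le\tilde D\le|D|$. The difference $D-\tilde D$ is non-decreasing, with total increase at most $\eta(\alpha)$. Insert the four bounds on $H$ into (5), use $f(y)\ge\epsilon\phi(y-t)$, and integrate by parts:

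$$\Delta^{\rm out}(\eta)\le\epsilon\int_{t-\alpha}^\infty\{2(h-t)\tilde D-\tilde D^2\}\phi(\alpha+h-t)\,dh+2\epsilon m\,\eta(\alpha)+o(\epsilon^2).$$

The expression in braces is at most $(h-t)_+^2$. The right side is therefore at most $\epsilon\psi(\alpha)+o(\epsilon^2)$. Thus $\Delta_2\sim\Delta_\infty\sim\epsilon^2$. ∎

## 6. Discussion

For the sparse priors that make the gain largest, two levels deliver about 65% of the gain of general SLOPE, and three deliver about 82%. This gives quantitative support to the proposal of [4]. The gain itself is small, however: uniformly over sparse priors, the tuned LASSO is within a factor $1+O(\log^{-2}(1/\epsilon))$ of every SLOPE. For weak signals, no fixed number of levels captures a positive share.

We have not identified the limiting share for $1/3<r<1$ or at $r=r_*$. The errors in Theorem 4.3 decay slowly, so its constants should not be read as numerical predictions at moderate $\epsilon$. Finally, all comparisons concern optimal tuning and independent Gaussian designs. The experiments in [4] show larger gains with correlated predictors, and it is open whether these persist as $\epsilon\to0$.

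## Appendix. Proofs for Section 2

### A.1. Proof of Lemma 2.1

Write $q=F_{\mathrm A}^{-1}\circ F_{|Y|}$. We use the standard characterization of isotonic regression. The fit equals $y-q(y)$ almost everywhere outside its intervals of constancy. On each such interval, the $f$-weighted residual has non-negative partial integrals from the left and total integral zero.

Suppose $\mathrm A$ takes values $a_1<\dots<a_K$. Since $y-\eta(y)$ is continuous and non-decreasing, each set $\{y\ge0:y-\eta(y)=a_j\}$ is an interval. Outside these intervals, $\eta'=0$ almost everywhere. The fit cannot be eventually constant, because $y-q(y)\to\infty$ would make its tail residuals positive. So one ramp is unbounded, and $\eta\in\mathcal M_K$.

Conversely, let $\eta\in\mathcal M_K$ equal $y-a_j$ on its $j$th ramp. Between consecutive ramps it is flat at some height $h$, on the interval $[a_j+h,a_{j+1}+h]$. Let $q$ start at $a_1$ and switch from $a_j$ to $a_{j+1}$ inside this interval. The residual $y-q(y)-h$ is non-negative before the switch and non-positive after it. By continuity, the switch can be placed so that the weighted residual integrates to zero. Then $\mathrm A=q(|Y|)$ has at most $K$ levels and produces $\eta$. ∎

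### A.2. Proof of Lemma 2.2

*Realizing a scalar rule.* Let $\tau_0\ge\sigma$ satisfy $\delta(1-\sigma^2/\tau_0^2)<\min(1,\delta^2)$. We claim that, for $\eta\in\mathcal M_K$,

$$\tau_0^2R(\eta;\Pi/\tau_0)\le\delta(\tau_0^2-\sigma^2)\quad\Longrightarrow\quad\mathrm{MSE}_K\le\delta(\tau_0^2-\sigma^2). \tag{18}$$

By continuity, the first equation of (F2) holds for this $\eta$ at some $\tau\in[\sigma,\tau_0]$. At that $\tau$ we have $R(\eta;\pi)<\min(1,\delta^2)$. So $\eta$ is not the identity, and

$$\mathbb E\eta'(Y)=\mathbb E[Z(\eta(Y)-\pi)]\le\sqrt{R(\eta;\pi)}<\delta.$$

Choose $\mathrm A$ by Lemma 2.1, or by (F1) if $K=\infty$. The second equation of (F2) then defines an admissible penalty, which proves (18).

*The tuned LASSO.* By (1), $R(\zeta_\alpha;t)$ is non-decreasing in $t>0$, while $R(\zeta_\alpha;t)/t^2$ is non-increasing. So $R_1(\Pi/\tau)$ is non-increasing in $\tau$, and $\tau^2R_1(\Pi/\tau)$ is non-decreasing. Both are therefore continuous.

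The equation $\sigma^2/\tau^2+R_1(\Pi/\tau)/\delta=1$ has a unique root $\tau_1$, and $\tau_1=\sigma(1+O(\epsilon L^2))$. Every LASSO has $\tau\ge\tau_1$. Applying (18) with $\tau_0\downarrow\tau_1$ gives

$$\mathrm{MSE}_1=\delta(\tau_1^2-\sigma^2)=\tau_1^2\bar R,\qquad \bar R=R_1(\Pi/\tau_1)=O(\epsilon L^2).$$

*Upper bound.* Suppose a $K$-level penalty improves on $\mathrm{MSE}_1$ by $x=\delta(\tau_1^2-\tau^2)\ge0$. With $\Gamma=\Gamma_K(\Pi/\tau)$,

$$\mathrm{MSE}_1-x\ge(1-\Gamma)\tau^2\bar R=(1-\Gamma)(\mathrm{MSE}_1-x\bar R/\delta).$$

Hence $x(1-\bar R/\delta)\le\Gamma\,\mathrm{MSE}_1$.

*Lower bound.* There is nothing to prove if the infimum is zero. Otherwise, take $0<\gamma<\inf_{\tau\in[\sigma,\tau_1]}\Gamma_K(\Pi/\tau)$, and set $\tau_0^2=\sigma^2+(1-\gamma)\mathrm{MSE}_1/\delta$. Some $\eta\in\mathcal M_K$ satisfies

$$\tau_0^2R(\eta;\Pi/\tau_0)\le(1-\gamma)\tau_0^2R_1(\Pi/\tau_0)\le(1-\gamma)\mathrm{MSE}_1=\delta(\tau_0^2-\sigma^2).$$

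By (18), $\mathrm{Gain}_K\ge\gamma$. ∎
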